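\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Global null controllability with density dependence]{Global Null Controllability in Population Dynamics with Age, Size Structuring, Diffusion and Separable Density Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a diffusive population structured by age and size, with a control localized in space, age and size. The fertility, and an extra mortality common to all ages and sizes, depend nonlinearly on the local total population. We assume that the fertility vanishes below a threshold age, and we impose on the control region a geometric condition weaker than the one used by Simpor\'e and Biccari for the linear model. If the extra mortality is bounded below and the fertility is bounded, every initial state in $L^2$ can be driven to zero in an explicit time independent of the state. For a generic natural mortality and bounded initial states, the same holds for all locally Lipschitz nonlinearities, without sign or growth condition, and a total population which is initially bounded away from zero can be kept nonnegative. In this case the time does not exceed the known linear one, and it is optimal over our class of models. The proof uses auxiliary cohorts to cancel, in the total population, the large excursions caused by null controls.
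\end{abstract}

\keywords{Population dynamics, null controllability, density dependence, mean-periodic functions}
\subjclass[2020]{93B05, 93C20, 92D25}
\maketitle

\section{Introduction and main results}

Individuals which share a habitat interact, so their death and birth rates depend on how many of them are present \cite{GM}. Simpor\'e and Biccari \cite{SB} proved the null controllability of Webb's linear model \cite{Webb} of a population structured by age, size and position. They left open the case of a mortality depending on the total population, and the case of nonlinear births. We treat both, for a mortality of the classical separable form (see \cite{Lan}).

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with smooth boundary. Let $A$ and $S$ be the maximal age and size, and write $z=(a,s)$ for the points of $D=(0,A)\times(0,S)$. The density $y(x,a,s,t)$ solves
\begin{equation}\label{sys}
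\begin{cases}
\partial_ty+\partial_ay+\partial_sy-\Delta y+\big(\mu_1(a)+\mu_2(s)+f(x,t,P)\big)y=mu&\text{in }\Omega\times D\times(0,T),\\
\partial_{\mathbf n}y=0&\text{on }\partial\Omega\times D\times(0,T),\\
\displaystyle y(x,0,s,t)=\int_D\beta(x,t,z,s,P)\,y(x,z,t)\,dz&\text{in }\Omega\times(0,S)\times(0,T),\\
y(x,a,0,t)=0&\text{in }\Omega\times(0,A)\times(0,T),\\
y(x,z,0)=y_0(x,z)&\text{in }\Omega\times D,
\end{cases}
\end{equation}
where
\[
P(x,t)=P[y](x,t)=\int_Dy(x,z,t)\,dz
\]
is the total population at $x$. In the birth law, $z$ is the age and size of the parent and $s$ is the size of the newborn. The function $m$ is the indicator of $\omega\times R$, where $\omega\subset\Omega$ is open and nonempty and
\[
R=(a_1,a_2)\times(s_1,s_2),\qquad 0\le a_1<a_2\le A,\quad 0\le s_1<s_2\le S.
\]
The model of \cite{SB} corresponds to $f=0$ and $\beta=\beta(z,s)$.

The following hypotheses are in force throughout.
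\begin{itemize}
\item[$(H_1)$] $\mu_1\in L^1_{\rm loc}([0,A))$ and $\mu_2\in L^1_{\rm loc}([0,S))$ are nonnegative.
\item[$(H_2)$] $f(x,t,p)$ and $\beta(x,t,z,s,p)$ are measurable and defined for $t\ge0$, $p\in\mathbb R$. For every $M$ they are bounded and Lipschitz in $p$ on $\{|p|\le M\}$, uniformly in the other variables.
\item[$(H_3)$] There is $\hat a\in(0,A)$ such that $\beta=0$ when the age of the parent is less than $\hat a$.
\end{itemize}
The next one is assumed only where stated. It allows the logistic term $f=|p|$, as well as $f=p^2$ or $f=e^p$.
\begin{itemize}
\item[$(H_4)$] There is $C_0\geq 0$ such that $f\ge-C_0$ and $|\beta|\le C_0$.
\end{itemize}

As in \cite{SB}, put $T_0=\max\{s_1,S-s_2\}$ and $T_1=\max\{a_1+S-s_2,s_1\}$. Our geometric condition is
\begin{equation}\label{geo}
s_1<a_2\qquad\text{and}\qquad T_1<\hat a.
\end{equation}
With $\bar a=\min\{a_2,\hat a\}$, it implies $\max\{a_1,s_1\}<\bar a$. We set
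\begin{gather*}
L(\alpha)=\max\big\{\min\{S,A-\alpha+s_1\},\,S-s_2\big\},\\
T^*=L(a_2)+\min\{S,T_1\},\qquad T^\sharp=L(\bar a)+\max\{a_1,s_1\}+S-s_2 .
\end{gather*}
Then $T^*\le T^\sharp$, with equality for instance when $a_2\le\hat a$ and $s_1\le a_1\le s_2$. The state spaces are
\[
K=L^2(\Omega\times D),\qquad X=\Big\{\phi\in K:\ \|\phi\|_X^2=\int_D\|\phi(\cdot,z)\|_{L^\infty(\Omega)}^2dz<\infty\Big\}.
\]
The survival functions are $\pi_i(r)=\exp(-\int_0^r\mu_i)$ and $\pi(z)=\pi_1(a)\pi_2(s)$.

\begin{definition}\label{def:exc}
A continuous function $g$ on a bounded open interval $I$ is \emph{exceptional} if, for every $h>0$, there is a nonzero finite signed measure $\nu$ on $[0,h]$ such that
\begin{equation}\label{mp}
\int g(r+t)\,d\nu(t)=0\qquad\text{whenever }[r,r+h]\subset I.
\end{equation}
The natural mortality is \emph{exceptional} if $\pi_1$ is exceptional on $(a_1,\bar a)$ and $\pi_2$ is exceptional on $(s_1,s_2)$.
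\end{definition}

This is a local form of mean-periodicity \cite{Sch}. Constant rates are exceptional. Gompertz--Makeham rates, nonconstant step functions and Baire generic rates are not (Proposition \ref{prop:ex}). We prove two theorems.

\begin{theorem}\label{th1}
Assume $(H_1)$--$(H_4)$ and \eqref{geo}, and let $T>T^\sharp$. For every $y_0\in K$ there are a control $u\in L^2(\omega\times R\times(0,T))$ and a solution $y$ of \eqref{sys} such that
\[
y(\cdot,\cdot,T)=0\quad\text{a.e. in }\Omega\times D.
\]
If $f$ is bounded, or if the natural mortality is not exceptional, the same holds for every $T>T^*$. The solution associated with $u$ is unique when $y_0\in X$ or when $f$ and $\beta$ do not depend on $p$.
\end{theorem}

The second theorem dispenses with $(H_4)$. It applies for example to $f=-p^2$, for which uncontrolled solutions may blow up.

\begin{theorem}\label{th2}
Assume $(H_1)$--$(H_3)$ and \eqref{geo}, and that the natural mortality is not exceptional. Let $T>T^*$, $\eps>0$, $y_0\in X$ and $P_0=\int_Dy_0\,dz$. There is a control $u\in L^2(\omega\times R\times(0,T))$ for which \eqref{sys} has a unique solution on $[0,T]$, and this solution satisfies
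\[
y(\cdot,\cdot,T)=0,\qquad \|P\|_{L^\infty(\Omega\times(0,T))}\le\|P_0\|_{L^\infty(\Omega)}+\eps .
\]
If $\operatorname{ess\,inf}P_0>0$, the control can be chosen so that, in addition, $P\ge0$ a.e. in $\Omega\times(0,T)$.
\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{SB} assumes $a_1+T_0<\bar a$, which implies \eqref{geo}, and requires $T>A-a_2+T_0+T_1$. We have
\[
T^*\le A-a_2+T_0+T_1,
\]
with strict inequality when $a_2<A$ and $S-s_2>s_1$. That theorem is therefore contained in the case $f=0$ of Theorem \ref{th1}. In Section \ref{sec:comments} we show that $T^*$ cannot be lowered over our class of fertilities, and that Theorem \ref{th2} is false without its assumption on the mortality.
\end{remark}

\begin{remark}
The results have three limitations. First, $f$ does not depend on age or size. Second, the density $y$ may change sign, as it does in \cite[Theorem 1.1]{SB}, and our proofs use that $P$ is the integral of $y$ and not of $|y|$. Third, for an exceptional mortality and an unbounded $f$, we do not know what happens for $T^*<T\le T^\sharp$.
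\end{remark}

For the linear model with age and diffusion, Maity, Tucsnak and Zuazua \cite{MTZ} obtained null controllability from a region localized in age and space by using the heat equation along characteristics. This idea was carried over to age and size in \cite{SB}, and we use it too. To our knowledge, the strongest later result for the model of \cite{SB} is due to Simpor\'e \cite{Sim}. It is linear, and it allows a size-dependent growth rate and variable diffusion coefficients. For unit growth it assumes $s_1<\bar a$ and $a_1+S-s_2<\bar a$, and it keeps the time $A-a_2+T_0+T_1$. That paper also explains the time heuristically by removing individuals as they enter $R$; Lemma \ref{lem:sweep} follows this picture.

Nonlinear age-structured problems were studied by Ainseba and Iannelli \cite{AI} through Kakutani's theorem, and by Hegoburu and Ani\c ta \cite{HA} through comparison arguments. Nonlinear birth laws are treated in \cite{Tra,ST}. Olive \cite{Oli} recently studied the minimal time for a linearized Gurtin--MacCamy model without diffusion. We know of no earlier global result for a structured model, with a control localized in space, which allows arbitrary growth of the nonlinearity.

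The analogue of Theorem \ref{th2} for an unstructured population is false. Fern\'andez-Cara and Zuazua \cite{FZ} showed that a localized control cannot always prevent blow-up in the semilinear heat equation, already for nonlinearities of size $|p|\log^\gamma(1+|p|)$ with $\gamma>2$. The difficulty is visible in the usual fixed point scheme \cite{FZ,AI}, which we also follow. One freezes $P$ in the coefficients and controls the resulting linear system, but the controlled state may be far larger than the frozen one.

The new ingredients of this paper are the following.
\begin{itemize}
\item We bound only the total population, and let the state be large. Once divided by its survival function, every cohort solves the same heat equation. A large excursion of one cohort can thus be cancelled in $P$, on the whole of $\Omega$, by other cohorts. This leads to an approximation problem for translates of $\pi$.
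\item For a non-exceptional mortality, these translates span a dense subspace on short intervals. Auxiliary cohorts, created and removed before they are fertile, then make $P$ follow a prescribed profile.
\item For an exceptional mortality, Titchmarsh's theorem gives a unique continuation property. It allows us to perform the cancellation with cohorts which reach the maximal size before the fertile age.
\end{itemize}

Section \ref{sec:model} contains the well-posedness theory and the fixed point argument. Section \ref{sec:null} proves Theorem \ref{th1}, apart from the non-exceptional case, which it reduces to Theorem \ref{th2}. The latter is proved in Section \ref{sec:pos}. Section \ref{sec:comments} gives examples, the sharpness statements and open problems.

\section{The population model structured by age, size and spatial position}\label{sec:model}

The hypotheses are stable under forward shifts of time, so statements made on $[0,T]$ will be used on other intervals. We write $\e=(1,1)$. A \emph{modulus} is a nondecreasing function $\varpi:[0,\infty)\to[0,\infty)$ with $\varpi(0+)=0$.

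\subsection{Frozen coefficients}
The \emph{linear system} is \eqref{sys} with $f$ and $\beta$ replaced by bounded measurable functions $V(x,t)$ and $B(x,t,z,s)$. We always assume that $B=0$ when the age of the parent is less than $\hat a$.

Let $U(t,\tau)$ be the evolution operator of $w_t-\Delta w+Vw=0$ with Neumann conditions. It preserves positivity. The maximum principle and Duhamel's formula give
\begin{align}
|U(t,\tau)\xi|&\le e^{c(t-\tau)}e^{(t-\tau)\Delta}|\xi| &&\text{if }V\ge-c,\label{U1}\\
\|U(t,\tau)\xi-e^{(t-\tau)\Delta}\xi\|_\infty&\le(e^{M(t-\tau)}-1)\|\xi\|_\infty&&\text{if }|V|\le M.\label{U2}
\end{align}
Put $(\mathbb T_r\phi)(z)=\frac{\pi(z)}{\pi(z-r\e)}\phi(z-r\e)$ if $z-r\e\in D$, and $(\mathbb T_r\phi)(z)=0$ otherwise. This is a strongly continuous semigroup on $K$. It is contractive on $K$ and on $X$, and it commutes with $U$. A solution of the linear system is a function $y\in C([0,T];K)$ such that
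\begin{equation}\label{mild}
y(t)=U(t,0)\mathbb T_ty_0+\int_0^tU(t,l)\mathbb T_{t-l}\,mu(l)\,dl+\mathcal Nb(t),
\end{equation}
where $b(x,s,t)=\int_DB(x,t,z,s)y(x,z,t)\,dz$ and
\[
\mathcal Nb(t)(\cdot,a,s)=\one_{\{a<\min\{s,t\}\}}\frac{\pi(a,s)}{\pi(0,s-a)}\,U(t,t-a)\,b(\cdot,s-a,t-a).
\]

A \emph{cohort} is a line $z(t)=z_0+t\e$, restricted to the times $t\in[0,T]$ at which $z(t)\in D$. It is \emph{initial}, \emph{newborn} or \emph{void} according to whether it starts on $\{t=0\}$, $\{a=0\}$ or $\{s=0\}$. Formula \eqref{mild} says that, along almost every cohort, $w(t)=y(\cdot,z(t),t)/\pi(z(t))$ solves
\begin{equation}\label{heat}
w_t-\Delta w+Vw=\one_\omega v,\qquad\partial_{\mathbf n}w=0,
\end{equation}
with $v=mu/\pi$. The starting value of $y$ is $y_0$, $b$ or $0$ respectively. Statements about cohorts are always meant for almost every cohort.

Let $\mathcal U$ be the space of controls which vanish outside $\omega\times R\times(0,T)$ and satisfy $\|u\|_{\mathcal U}=\operatorname{ess\,sup}_t\|u(t)\|_X<\infty$. By Fatou's lemma, the closed balls of $X$ and $\mathcal U$ are closed in $K$ and $L^2(0,T;K)$ respectively. Being convex and bounded, they are weakly compact there.

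\begin{proposition}\label{prop:lin}
Let $V\ge-c$ and $|B|\le c$. For $y_0\in K$ and $u\in L^2(0,T;K)$ the linear system has a unique solution. For $Z=K$ and $Z=X$,
\begin{equation}\label{apriori}
\sup_t\|y(t)\|_Z\le C(c,T,A,S)\Big(\|y_0\|_Z+\int_0^T\|u(t)\|_Z\,dt\Big).
\end{equation}
Moreover, fix $M$ and consider all data with $\|V\|_\infty,\|B\|_\infty,\|y_0\|_X,\|u\|_{\mathcal U}\le M$. There are a constant $C$ and a modulus $\varpi$, common to all these data, such that the following holds.
\begin{enumerate}
\item[(i)] Two solutions $y,\tilde y$ with the same $y_0$ and $u$, and with coefficients $(V,B)$ and $(\tilde V,\tilde B)$, satisfy
\[
\|y(t)-\tilde y(t)\|_K^2\le C\int_0^t\big(\|(V-\tilde V)(l)\|_{L^2}^2+\|(B-\tilde B)(l)\|_{L^2}^2\big)\,dl.
\]
\item[(ii)] If $V_k\to V$ and $B_k\to B$ strongly in $L^2$, and $y_{0,k}\rightharpoonup y_0$ and $u_k\rightharpoonup u$ weakly in $L^2$, then $y_k(t)\rightharpoonup y(t)$ in $K$ for every $t$.
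\item[(iii)] The functions $P=P[y]$ satisfy $|P|\le C$ and
\begin{equation}\label{cal}
\|P(t)-e^{(t-\tau)\Delta}P(\tau)\|_\infty\le\varpi(t-\tau)\qquad(0\le\tau\le t\le T).
\end{equation}
They form a relatively compact subset of $L^2(\Omega\times(0,T))$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{U1} and the Cauchy--Schwarz inequality,
\[
\|\mathcal Nb(t)\|_Z^2\le e^{2cT}c^2S|D|\int_0^t\|y(l)\|_Z^2\,dl\qquad(Z=K,X).
\]
Picard iteration in \eqref{mild} and Gronwall's lemma give existence, uniqueness and \eqref{apriori}.

(i) The difference $y-\tilde y$ satisfies \eqref{mild} with zero initial state, with $(\tilde V-V)\tilde y$ in place of $mu$, and with $\int_D(B-\tilde B)\tilde y\,dz$ added to $b$. At time $l$, the $L^2$ norms of these two terms are at most $\|\tilde y(l)\|_X$ times those of $(V-\tilde V)(l)$ and $(B-\tilde B)(l)$. We conclude by \eqref{apriori} and Gronwall's lemma.

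(ii) By (i) we may replace $(V_k,B_k)$ by $(V,B)$. The map $(y_0,u)\mapsto y(t)$ is then linear and bounded, hence weakly continuous.

(iii) The bound on $P$ follows from \eqref{apriori}. Let $r=t-\tau$ and $\rho_r(z)=(\one_D\pi)(z+r\e)/\pi(z)\in[0,1]$. Write \eqref{mild} with initial time $\tau$ and integrate over $D$. Since $b$ is bounded, we get
\[
\Big\|P(t)-U(t,\tau)\int_D\rho_r(z)\,y(\cdot,z,\tau)\,dz\Big\|_\infty\le Cr.
\]
In $L^\infty(\Omega)$, the integral differs from $P(\tau)$ by at most $\|1-\rho_r\|_{L^2(D)}\|y(\tau)\|_X$. This tends to $0$ with $r$ by dominated convergence. Together with \eqref{U2}, this gives \eqref{cal}.

Now take a partition $(\tau_j)$ of $[0,T]$ of mesh $r$. By \eqref{cal}, $P$ is within $\varpi(r)$ of the function equal to $e^{(t-\tau_j)\Delta}P(\tau_j)$ on each $[\tau_j,\tau_{j+1})$. The map $\xi\mapsto e^{t\Delta}\xi$ is compact from $L^2(\Omega)$ to $L^2(\Omega\times(0,r))$, as one sees in an eigenbasis. Hence the family of the functions $P$ is totally bounded.
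\end{proof}

\subsection{The nonlinear system}

\begin{definition}
For $y_0\in X$, a \emph{solution} of \eqref{sys} is a function $y\in C([0,T];K)$ such that $P=P[y]$ is bounded and $y$ solves the linear system with $V=f(\cdot,P)$ and $B=\beta(\cdot,P)$. For $y_0\in K\setminus X$, we ask that $y\in C([0,T];K)$, that $y(0)=y_0$, and that for every $\tau\in(0,T)$ we have $y(\tau)\in X$ and $y$ is a solution on $[\tau,T]$.
\end{definition}

For $y_0\in X$ and $u\in\mathcal U$ there is at most one solution, by Proposition \ref{prop:lin}(i), $(H_2)$ and Gronwall's lemma. If $f$ and $\beta$ do not depend on $p$, uniqueness for $y_0\in K$ follows from \eqref{apriori} on $[\tau,T]$ as $\tau\to0$. All the controls that we construct belong to $\mathcal U$, so the uniqueness claims of both theorems are proved.

For a bounded function $p(x,t)$, we denote by $y^{p,u}$ the solution of the linear system with $V=f(\cdot,p)$ and $B=\beta(\cdot,p)$.

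\begin{proposition}\label{prop:fix}
Let $y_0\in X$ and let $D_0\subset D$ be measurable. Let $\mathcal C\subset L^\infty(\Omega\times(0,T))$ and $\mathcal W\subset\mathcal U$ be nonempty bounded convex sets which are closed in $L^2$. Suppose that for every $p\in\mathcal C$ there is $u\in\mathcal W$ such that
\begin{equation}\label{adm}
y^{p,u}(T)=0\ \text{ on }\Omega\times D_0,\qquad P[y^{p,u}]\in\mathcal C.
\end{equation}
Then there are $u\in\mathcal W$ and a solution $y$ of \eqref{sys} with $y(T)=0$ on $\Omega\times D_0$ and $P[y]\in\mathcal C$.
\end{proposition}

\begin{proof}
We use the Kakutani--Fan--Glicksberg theorem \cite{Gli}: a set-valued map from a nonempty compact convex subset of a Banach space into itself, with closed graph and nonempty convex values, has a fixed point.

Let $\Phi(p)$ be the set of the functions $P[y^{p,u}]$, where $u\in\mathcal W$ satisfies \eqref{adm}. It is nonempty, and it is convex because $y^{p,u}$ is affine in $u$. By Proposition \ref{prop:lin}(iii), the closed convex hull $\mathcal C'$ in $L^2$ of $\bigcup_p\Phi(p)$ is a compact subset of $\mathcal C$.

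Let $p_k\to p$ and $q_k\to q$ in $\mathcal C'$, where $q_k=P[y^{p_k,u_k}]\in\Phi(p_k)$. Along a subsequence, $u_k\rightharpoonup u\in\mathcal W$. The coefficients converge in $L^2$ by $(H_2)$. Proposition \ref{prop:lin}(ii) shows that $q=P[y^{p,u}]$ and that \eqref{adm} holds. So the graph is closed, and a fixed point of $\Phi$ in $\mathcal C'$ gives the required solution.
\end{proof}

\begin{proposition}\label{prop:free}
Under $(H_4)$, system \eqref{sys} with $u=0$ has a solution on $[0,T]$ for every $y_0\in K$.
\end{proposition}

\begin{proof}
If $y_0\in X$, estimate \eqref{apriori} bounds $P[y^{p,0}]$ independently of $p$. Proposition \ref{prop:fix} then applies with $\mathcal W=\{0\}$ and $D_0=\emptyset$.

In general, let $y_k$ be the solution with initial state $y_{0,k}=y_0\one_{\{|y_0|\le k\}}$, and let $V_k$, $U_k$, $b_k$ be the associated objects. Put $N_k=\int_D|y_k|\,dz$ and $N=\int_D|y_0|\,dz\in L^2(\Omega)$. By \eqref{U1} and \eqref{mild},
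\[
N_k(t)\le e^{C_0t}e^{t\Delta}N+SC_0\int_0^te^{C_0(t-l)}e^{(t-l)\Delta}N_k(l)\,dl.
\]
Iterating, we obtain
\begin{equation}\label{H}
N_k(t)\le H(t):=e^{(1+S)C_0T}e^{t\Delta}N,\qquad|\mathcal Nb_k(t)|\le C\one_{\{a<t\}}H(t).
\end{equation}
Since $e^{\tau\Delta}$ maps $L^2$ into $L^\infty$, the states $y_k(t)$ are bounded in $X$ uniformly in $k$ and $t\ge\tau$, for each $\tau>0$. We apply Proposition \ref{prop:lin}(ii) and (iii) on the intervals $[T/j,T]$ and extract a diagonal subsequence. Then $y_k(t)\rightharpoonup y(t)\in X$ for all $t>0$, and $y$ is a solution on every $[\tau,T]$.

It remains to prove that $y(t)\to y_0$ as $t\to0$. Let $F(\lambda)=C_0+\sup_{x,t,|p|\le\lambda}|f|$ and $\tilde V=V_k+C_0\geq0$. For $\lambda>0$, the function $\zeta=1-F(\lambda)t-H/\lambda$ satisfies
\[
\zeta_t-\Delta\zeta+\tilde V\zeta=-F(\lambda)+\tilde V\zeta\le0 .
\]
Indeed, $\tilde V\le F(\lambda)$ and $\zeta\le1$ where $H\le\lambda$, and $\zeta<0$ elsewhere. Hence $e^{-C_0t}U_k(t,0)1\ge\zeta$. The operator $e^{t\Delta}-e^{-C_0t}U_k(t,0)$ preserves positivity, so for bounded $\xi$
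\[
|e^{t\Delta}\xi-e^{-C_0t}U_k(t,0)\xi|\le\|\xi\|_\infty\big(F(\lambda)t+H(t)/\lambda\big).
\]
Let $t\to0$ and then $\lambda\to\infty$. This shows that $\sup_k\|U_k(t,0)\phi-\phi\|_K\to0$ for bounded $\phi$, and therefore for all $\phi\in K$ by density. With \eqref{mild} and \eqref{H} we conclude that
\[
\|y(t)-y_0\|_K\le\sup_k\|U_k(t,0)y_0-y_0\|_K+\|\mathbb T_ty_0-y_0\|_K+C\sqrt t\longrightarrow0.\qedhere
\]
\end{proof}

\section{Null controllability}\label{sec:null}

From now on \eqref{geo} is assumed.

\subsection{Uniform control of the linear system}
We rely on the following result \cite{FI,FGGP}. Given a nonempty open set $\omega\subset\Omega$ and $M,h>0$, there is $C$ such that, whenever $|V|\le M$, every $\xi\in L^2(\Omega)$ is steered to $0$ in time $h$ by a control $v$ in \eqref{heat} with $\|v\|_{L^2}\le C\|\xi\|_{L^2}$. We need bounded controls which depend measurably on a parameter. The cut-off argument below is standard; see \cite{BGP}.

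\begin{lemma}\label{lem:heat}
Let $|V|\le M$ and consider \eqref{heat} on $[\tau,\tau+h]$. There is $C=C(M,h,\Omega,\omega)$ with the following properties.
\begin{enumerate}
\item[(i)] Every $\xi\in L^2(\Omega)$ is steered to $0$ by a control with $\|v\|_\infty\le C\|\xi\|_{L^2}$. The control $-v$ steers $0$ to $U(\tau+h,\tau)\xi$.
\item[(ii)] If $E\subset D$ is measurable and $\psi\in L^2(E;L^2(\Omega))$, there is a measurable $v(x,z,t)$ such that $|v(x,z,t)|\le2C\|\psi(z)\|_{L^2}$ and $v(\cdot,z,\cdot)$ steers $\psi(z)$ to $0$ for a.e. $z\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Divide the interval into thirds and take a ball $\omega_0\Subset\omega$. Let $\bar w$ be the free solution issued from $\xi$. Let $\hat w$ be a solution issued from $\xi$ which is steered to $0$ by an $L^2$ control acting in $\omega_0$ during the middle third. Choose $\vartheta\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$, and a smooth $\eta(t)$ equal to $1$ on the first third and to $0$ on the last. Then $w=\hat w-\vartheta(\hat w-\eta\bar w)$ joins $\xi$ to $0$ and solves \eqref{heat} with
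\[
v=\vartheta\eta'\bar w+2\nabla\vartheta\cdot\nabla(\hat w-\eta\bar w)+(\Delta\vartheta)(\hat w-\eta\bar w).
\]
This control vanishes outside the middle third. It involves $\bar w$ and $\hat w$ only on compact subsets of the regions where they solve the homogeneous equation. Interior parabolic estimates give the bound. The last assertion follows by linearity.

(ii) For simple functions $\psi$, apply (i) to each value. In general, take simple functions $\psi_k\to\psi$ with $\|\psi_k(z)\|_{L^2}\le2\|\psi(z)\|_{L^2}$, and a weak $L^2$ limit of the corresponding controls. The pointwise bound and the final condition pass to the limit.
\end{proof}

Let $\alpha\in\{\bar a,a_2\}$. By \eqref{geo} we can choose $\delta$ with
\begin{equation}\label{delta}
0<3\delta<\min\{\alpha-a_1,\ \alpha-s_1,\ s_2-s_1,\ \hat a-T_1\}.
\end{equation}
Take $h\in(0,\delta/2]$ such that $T/h$ is an integer, and put $t_k=kh$ and
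\[
E=(a_1+\delta,\alpha-\delta)\times(s_1+\delta,s_2-\delta),\qquad G=(a_1,a_1+\delta)\times(s_2-\delta,s_2-\delta/2).
\]
A cohort which is in $E\cup G$ stays in $(a_1,\alpha)\times(s_1,s_2)\subset R$ for a further time $h$. We call a cohort \emph{sterile} if $s-a\ge s_2-a_1-3\delta$ along it. The age of such a cohort stays below $T_1+3\delta<\hat a$, so it produces no births. The cohorts which meet $G$ are sterile. They never meet $E$, since they are too young before and too large afterwards.

We say that a solution of the linear system \emph{sweeps} $E$ if, for every step $[t_k,t_{k+1}]\subset[0,T]$:
\begin{itemize}
\item during the step, $u$ is carried by the cohorts with $z(t_k)\in E$ and $y(\cdot,z(t_k),t_k)\ne0$;
\item $y(t_{k+1})=0$ on $\Omega\times(E+h\e)$.
\end{itemize}

\begin{lemma}\label{lem:sweep}
A solution which sweeps $E$ has the following properties on $[0,T]$.
\begin{enumerate}
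\item[(i)] $y(t)=0$ for $t>L(\alpha)+\min\{S,T_1\}+6\delta$.
\item[(ii)] $y(t_k)=0$ on $\Omega\times E$ for $t_k>L(\alpha)+\max\{a_1,s_1\}+5\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L(\alpha)$ and note that $s_1\le L$. Once $y$ vanishes on a cohort, no further control step acts on that cohort, and $y$ remains zero on it. In particular void cohorts can be ignored. Consider a cohort which starts at time $\tau$ from $(a,s)$, and put
\[
\theta=\max\{0,\ a_1+\delta-a,\ s_1+\delta-s\}\le\max\{a_1,s_1\}+\delta\le T_1+\delta.
\]
At least one of the following three cases occurs.

\emph{Case 1: $a+\theta<\alpha-2\delta$ and $s+\theta<s_2-2\delta$.} The cohort is in $E$ during $(\tau+\theta,\tau+\theta+h]$, an interval which contains a multiple of $h$. So $y$ vanishes on it from time $\tau+\theta+\delta$ on.

\emph{Case 2: $a+\theta\ge\alpha-2\delta$.} By \eqref{delta}, $\theta\ne a_1+\delta-a$. Hence $\theta\le s_1+\delta$ and $a\ge\alpha-s_1-3\delta>0$. The cohort is initial, and it leaves $D$ by time $\min\{S,A-\alpha+s_1+3\delta\}\le L+3\delta$.

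\emph{Case 3: $s+\theta\ge s_2-2\delta$.} By \eqref{delta}, $\theta\ne s_1+\delta-s$. If $\theta=a_1+\delta-a$, the cohort is sterile. Otherwise $\theta=0$, so the cohort is initial and leaves $D$ by time $S-s_2+2\delta\le L+2\delta$.

A newborn cohort therefore falls under Case 1 or is sterile. It carries nothing beyond the age $\min\{S,T_1\}+3\delta<\hat a$, and it produces no births.

An initial cohort carries nothing after time $\max\{L,\min\{S,T_1\}\}+3\delta$. It produces no births after time $L+3\delta$. This is clear in Cases 2 and 3. In Case 1, if $\theta=a_1+\delta-a$, then $y$ vanishes from the age $a_1+2\delta<\hat a$ on. If not, $y$ vanishes from time $s_1+2\delta\le L+2\delta$ on.

Thus $b=0$ for $t>L+3\delta$, and (i) follows. For (ii), suppose that a cohort is in $E$ at time $t_k$ and that $y\ne0$ there. Then $\tau\le L+3\delta$, and the cohort is in $E$ throughout $(\tau+\theta,t_k]$. This interval cannot contain $t_{k-1}$, by the sweeping property. Hence $t_k\le\tau+\theta+h\le L+\max\{a_1,s_1\}+5\delta$.
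\end{proof}

\begin{proposition}\label{prop:linnull}
Let $T>T^*$ and $M>0$. There is $C$ such that, whenever $|V|,|B|\le M$ and $y_0\in X$, some control with $\|u\|_{\mathcal U}\le C\|y_0\|_X$ steers the linear system to $y(T)=0$.
\end{proposition}

\begin{proof}
Take $\alpha=a_2$ and $6\delta<T-T^*$. On the step $[t_k,t_{k+1}]$, apply Lemma \ref{lem:heat}(ii) to $\psi=y(t_k)/\pi$ on $E$. Put
\[
u(x,z+(t-t_k)\e,t)=\pi(z+(t-t_k)\e)\,v(x,z,t)\qquad(z\in E),
\]
and $u=0$ elsewhere. The solution sweeps $E$, so $y(T)=0$. On each step $\|u(t)\|_X\le C\|y(t_k)\|_X$, and the number of steps is fixed. The bound follows from \eqref{apriori}.
\end{proof}

\subsection{Translates of the survival function}
We recall Titchmarsh's theorem \cite[Theorem 4.3.3]{Hor}: if $g_1,g_2$ are nonzero compactly supported distributions on $\mathbb R$, then $\min\operatorname{supp}(g_1*g_2)=\min\operatorname{supp}g_1+\min\operatorname{supp}g_2$.

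\begin{lemma}\label{lem:ucp}
An exceptional function $g$ on $I$ which vanishes on a nonempty open subinterval vanishes on $I$.
\end{lemma}

\begin{proof}
Let $(c,d)$ be a maximal open interval on which $g=0$, and suppose that $d\in I$. Take $h>0$ with $d-2h>c$ and $d+2h\in I$, and take $\nu$ as in \eqref{mp}. By maximality, the support of $g_1=g\one_{[d,d+2h]}$ starts at $d$. By Titchmarsh's theorem, the support of $r\mapsto\int g_1(r+t)\,d\nu(t)$ starts at $d-\max\operatorname{supp}\nu\in[d-h,d]$. But this function vanishes on $(d-2h,d+h)$ by \eqref{mp}, a contradiction. The endpoint $c$ is treated by reflection.
\end{proof}

Let $R_h=(a_1,\bar a-h)\times(s_1,s_2-h)$. For a nonempty open rectangle $O\subset R_h$, let $Y_h(O)$ be the closure in $C([0,h])$ of the space of functions
\[
t\mapsto\int_Og(z)\,\pi(z+t\e)\,dz,\qquad g\in L^\infty(O).
\]
The next dichotomy is what allows us to treat every natural mortality.

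\begin{proposition}\label{prop:dich}
\begin{enumerate}
\item[(i)] If the mortality is not exceptional, then $Y_h(R_h)=C([0,h])$ for all small $h>0$.
\item[(ii)] If it is exceptional, then $t\mapsto\pi(z+t\e)$ belongs to $Y_h(O)$, for every $z\in R_h$ and every nonempty open rectangle $O\subset R_h$.
\end{enumerate}
\end{proposition}

\begin{proof}
A measure $\nu$ on $[0,h]$ annihilates $Y_h(O)$ if and only if the continuous function
\[
F_\nu(a,s)=\int\pi_1(a+t)\,\pi_2(s+t)\,d\nu(t),\qquad(a,s)\in R_h,
\]
vanishes on $O$. By the Hahn--Banach theorem, we must show that this forces $\nu=0$ in case (i), where $O=R_h$, and $F_\nu=0$ on $R_h$ in case (ii).

(i) Suppose that $\pi_1$ is not exceptional; the other case is symmetric. There is $h_0$ such that no nonzero measure on $[0,h_0]$ satisfies \eqref{mp} for $\pi_1$. Let $h\le h_0$ be such that $R_h\neq\emptyset$, and fix $s\in(s_1,s_2-h)$. The measure $\pi_2(s+\cdot)\nu$, regarded as a measure on $[0,h_0]$, satisfies \eqref{mp}. It is therefore zero, and $\nu=0$ because $\pi_2>0$.

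(ii) By Fubini's theorem, a measure which satisfies \eqref{mp} for $\pi_1$ on $(a_1,\bar a)$ also satisfies it for $F_\nu(\cdot,s)$ on $(a_1,\bar a-h)$. Hence $F_\nu(\cdot,s)$ is exceptional for each $s$. Likewise $F_\nu(a,\cdot)$ is exceptional for each $a$. Applying Lemma \ref{lem:ucp} first in $a$ and then in $s$, we get $F_\nu=0$ on $R_h$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
In this subsection $\alpha=\bar a$, so that $\overline E\cup G\subset R_h$. We first carry out one sweeping step for the nonlinear system.

\begin{proposition}\label{prop:step}
Assume $(H_4)$ and that the mortality is exceptional. For every $\phi\in X$ there are a control $u=u^E+u^G\in\mathcal U$ and a solution of \eqref{sys} on $[0,h]$ such that $y(0)=\phi$ and $y(h)=0$ on $\Omega\times(E+h\e)$. Here $u^E$ is carried by the cohorts issued from $\{z\in E:\phi(\cdot,z)\ne0\}$, and $u^G$ by those issued from $G$. If $\phi=0$ on $\Omega\times E$, one can take $u=0$.
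\end{proposition}

\begin{proof}
The last assertion follows from Proposition \ref{prop:free}. In general, $(H_4)$ and \eqref{apriori} give $M_0$ such that $|P[y^{p,0}]|\le M_0$ for every bounded $p$. Let $\mathcal C=\{p:|p|\le M_0+1\}$. By $(H_2)$, the potentials $f(\cdot,p)$ with $p\in\mathcal C$ are bounded by a constant $M$.

Fix $p\in\mathcal C$. Let $v$ be given by Lemma \ref{lem:heat}(ii) for $\psi=\phi/\pi$ on $E$, and put
\[
W_z(t)=\int_0^tU(t,l)\one_\omega v(\cdot,z,l)\,dl .
\]
There is $C_1>0$, independent of $p\in\mathcal C$, such that $\int_E\|W_z(t)\|_\infty\,dz\le C_1$ for $t\in[0,h]$.

The map $z\mapsto\pi(z+\cdot\,\e)$ is uniformly continuous from $\overline E$ to $C([0,h])$. Divide $E$ into finitely many small pieces, and apply Proposition \ref{prop:dich}(ii) with $O=G$ to one point of each piece. We obtain $\kappa\in L^\infty(E\times G)$, independent of $p$, such that
\[
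d(z,t):=\pi(z+t\e)-\int_G\kappa(z,\zeta)\,\pi(\zeta+t\e)\,d\zeta
\]
satisfies $|d|\le1/C_1$ on $E\times[0,h]$. Define
\begin{align*}
u^E(x,z+t\e,t)&=\pi(z+t\e)\,v(x,z,t)&&(z\in E),\\
u^G(x,\zeta+t\e,t)&=-\pi(\zeta+t\e)\int_E\kappa(z,\zeta)\,v(x,z,t)\,dz&&(\zeta\in G),
\end{align*}
and extend both by zero. By the choice of $v$, $y^{p,u}(h)=0$ on $\Omega\times(E+h\e)$. The controlled cohorts are younger than $\hat a$ during $[0,h]$, so the control does not change the births. Consequently
\[
P[y^{p,u}](t)=P[y^{p,0}](t)+\int_Ed(z,t)\,W_z(t)\,dz,
\]
and $P[y^{p,u}]\in\mathcal C$. Finally, $\|u\|_{\mathcal U}\le C_2$ with $C_2$ independent of $p$. We apply Proposition \ref{prop:fix} with $D_0=E+h\e$, taking for $\mathcal W$ the controls of norm at most $C_2$ which are carried by the cohorts named in the statement.
\end{proof}

The state left on the cohorts issued from $G$ may be very large. This is harmless, because it belongs to $X$ and the next step accepts any initial state in $X$.

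\begin{proof}[Proof of Theorem \ref{th1}]
By Proposition \ref{prop:free}, an arbitrarily short free evolution brings the state into $X$. The conditions on $T$ are strict, so we may assume that $y_0\in X$.

\emph{Bounded $f$.} Let $T>T^*$. The frozen coefficients are bounded independently of $p$. So are the control of Proposition \ref{prop:linnull} in $\mathcal U$ and, by \eqref{apriori}, the corresponding total population in $L^\infty$. Proposition \ref{prop:fix} applies with $D_0=D$ and with two large balls $\mathcal C$ and $\mathcal W$.

\emph{Non-exceptional mortality.} For $T>T^*$ the claim follows from Theorem \ref{th2}, whose proof does not use Theorem \ref{th1}.

\emph{Exceptional mortality.} Take $6\delta<T-T^\sharp$, and apply Proposition \ref{prop:step} on the successive steps $[t_k,t_{k+1}]$, with $u=0$ whenever $y(t_k)=0$ on $\Omega\times E$. This gives a control $u=u^E+u^G\in\mathcal U$ and a solution $y$ of \eqref{sys} on $[0,T]$.

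Freeze $V=f(\cdot,P[y])$ and $B=\beta(\cdot,P[y])$, and write $y=y^E+y^G$. Here $y^E$ and $y^G$ solve the linear system with data $(y_0,u^E)$ and $(0,u^G)$. The cohorts which meet $G$ are sterile, so they carry all of $y^G$. Since they never meet $E$, we have $y=y^E$ on every cohort which meets $E$. Thus $y^E$ sweeps $E$. As $T^\sharp\ge L(\bar a)+T_1$, Lemma \ref{lem:sweep}(i) gives $y^E(T)=0$.

By Lemma \ref{lem:sweep}(ii), $u^G$ acts only during steps with $t_k\le L(\bar a)+\max\{a_1,s_1\}+5\delta$. A cohort which is in $G$ at such a time $t_k$ leaves $D$ by time
\[
t_k+S-s_2+\delta\le T^\sharp+6\delta<T.
\]
Hence $y^G(T)=0$, and so $y(T)=0$.
\end{proof}

\section{Controls preserving the positivity of the total population}\label{sec:pos}

In this section the mortality is not exceptional, and $(H_4)$ is not assumed.

\subsection{Prescribing the total population}
We construct trajectories of the linear system which start and end at zero and whose total population is almost prescribed. The use of large auxiliary trajectories from zero to zero is reminiscent of Coron's return method \cite{Cor}.

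\begin{proposition}\label{prop:track}
Let $T,M,\eps>0$ and let $\varpi$ be a modulus. There is $C$ with the following property. Let $|V|,|B|\le M$, and let $\Lambda:[0,T]\to L^\infty(\Omega)$ satisfy
\begin{equation}\label{Lam}
\|\Lambda(t)\|_\infty\le\varpi(\min\{t,T-t\}),\qquad\|\Lambda(t)-e^{(t-\tau)\Delta}\Lambda(\tau)\|_\infty\le\varpi(t-\tau)
\end{equation}
for $0\le\tau\le t\le T$. Then there is a control with $\|u\|_{\mathcal U}\le C$ such that the solution of the linear system with $y(0)=0$ satisfies
\[
y(T)=0,\qquad\sup_t\|P[y](t)-\Lambda(t)\|_\infty\le\eps .
\]
\end{proposition}

\begin{proof}
Choose $r=T/J$, with an integer $J\ge4$, so small that Proposition \ref{prop:dich}(i) holds for $h=4r$ and that
\[
\varpi(3r)+(e^{3Mr}-1)\varpi(T)\le\eps/2 .
\]
Let $\tau_j=jr$ and $\chi_j(t)=\max\{0,1-|t-\tau_j|/r\}$ for $0\le j\le J$. These functions form a partition of unity on $[0,T]$.

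\emph{Step 1: approximation by controlled heat flows.} Let $2\le j\le J-2$. By Lemma \ref{lem:heat}(i), there is a solution $W_j$ of \eqref{heat}, with control $v_j$, which vanishes outside $(\tau_{j-2},\tau_{j+2})$ and satisfies
\[
W_j(t)=U(t,\tau_{j-2})\Lambda(\tau_{j-2})\qquad\text{for }t\in[\tau_{j-1},\tau_{j+1}].
\]
Indeed, we reach this free trajectory from $0$ during $[\tau_{j-2},\tau_{j-1}]$, and we return to $0$ during $[\tau_{j+1},\tau_{j+2}]$. Moreover $\|W_j\|_\infty+\|v_j\|_\infty\le C_1$, where $C_1>0$ does not depend on $V$, $\Lambda$ or $j$. For the four remaining indices put $W_j=0$. By \eqref{Lam} and \eqref{U2}, for every $j$ we have $\|\Lambda(t)-W_j(t)\|_\infty\le\eps/2$ on the support of $\chi_j$. Hence
\begin{equation}\label{part}
\Big\|\Lambda(t)-\sum_j\chi_j(t)W_j(t)\Big\|_\infty\le\eps/2 .
\end{equation}

\emph{Step 2: realization of the factors $\chi_j$.} By Proposition \ref{prop:dich}(i), there is $g\in L^\infty(R_{4r})$ such that
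\begin{equation}\label{hat}
\Big|\int_{R_{4r}}g(z)\,\pi(z+l\e)\,dz-\chi_2(l)\Big|\le\frac{\eps}{8C_1}\qquad(0\le l\le4r).
\end{equation}
The function $g$ does not depend on $V$, $B$ or $\Lambda$. For $2\le j\le J-2$, $z\in R_{4r}$, $l\in[0,4r]$ and $t=\tau_{j-2}+l$, set
\[
y_j(x,z+l\e,t)=g(z)\pi(z+l\e)W_j(x,t),\qquad u_j(x,z+l\e,t)=g(z)\pi(z+l\e)\one_\omega(x)v_j(x,t),
\]
and extend both by zero. They are carried by $(a_1,\bar a)\times(s_1,s_2)$, so $y_j$ produces no births. Thus $y_j$ solves the linear system with control $u_j$, and $y_j(0)=y_j(T)=0$.

By \eqref{hat}, $|P[y_j]-\chi_jW_j|\le\eps/8$, and this difference vanishes outside $(\tau_{j-2},\tau_{j+2})$. Each $t$ belongs to at most four of these intervals. In view of \eqref{part}, the control $u=\sum_ju_j$ has the required properties, with $|u|\le4C_1\|g\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Let $c_1=\operatorname{ess\,inf}P_0$. Let $\mathcal C$ be the set of functions $p$ with $|p|\le\|P_0\|_\infty+\eps$, subject also to $p\ge0$ if $c_1>0$. By $(H_2)$, the frozen coefficients are bounded by a constant $M$ for $p\in\mathcal C$. Choose $\delta<T-T^*$ satisfying \eqref{delta} with $\alpha=\bar a$, and put
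\[
\tau=T-(S-s_2)-\delta,\qquad T'=T-\tfrac34\delta,\qquad T''=T-\tfrac12\delta .
\]
We have $\tau>0$ because $T^*\ge S-s_2$. Also $\tau+\delta/4\le T'$ and $T'>T^*$. Fix $p\in\mathcal C$. We add three solutions $y^i$ of the frozen system, with controls $u^i$ and total populations $P^i$. All constants below are independent of $p$.

\emph{Step 1: null control.} Proposition \ref{prop:linnull} gives $u^1$, with $\|u^1\|_{\mathcal U}\le C$, such that $y^1(0)=y_0$ and $y^1=0$ on $[T',T]$.

\emph{Step 2: a small positive population which dies out by itself.} By Lemma \ref{lem:heat}(i), there is a solution $W$ of \eqref{heat}, with a bounded control acting during $[\tau,\tau+\delta/4]$, such that $W(t)=0$ for $t\le\tau$ and $W(t)=U(t,\tau)1$ for $t\ge\tau+\delta/4$. In particular $e^{-MT}\le W\le e^{MT}$ on $[T',T]$.

Put $\gamma=\eps e^{-MT}/(2|G|)$. Let $y^2=\gamma\pi W$ on the cohorts which are in $G$ at time $\tau$, and $y^2=0$ elsewhere. These cohorts are sterile, and they are in $R$ while the control acts. So $y^2$ solves the frozen system with $y^2(0)=0$ and $\|u^2\|_{\mathcal U}\le C$. At time $T''$ their sizes fill $(S-\delta/2,S)$, and at time $T$ they have left $D$. Hence, for some $c_2>0$,
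\[
y^2(T)=0,\qquad 0\le P^2\le\eps/2\ \text{ on }[T',T],\qquad P^2\ge c_2\ \text{ on }[T',T''].
\]

\emph{Step 3: correction of the total population.} Let $\chi$ be equal to $1$ on $[0,T']$ and affine on $[T',T'']$, with $\chi(T'')=0$. Put
\[
\Lambda(t)=\chi(t)\big(e^{t\Delta}P_0-P^1(t)-P^2(t)\big),\qquad0\le t\le T''.
\]
The function in parentheses vanishes at $t=0$. By Proposition \ref{prop:lin}(iii), it is bounded and satisfies \eqref{cal}, uniformly in $p$. Since $\chi$ is Lipschitz and $\chi(T'')=0$, the function $\Lambda$ satisfies \eqref{Lam} on $[0,T'']$ with a modulus independent of $p$.

Let $\eps'=\min\{\eps/2,c_1,c_2\}$ if $c_1>0$, and $\eps'=\eps/2$ otherwise. Proposition \ref{prop:track} gives $u^3$, with $\|u^3\|_{\mathcal U}\le C$, such that $y^3(0)=y^3(T'')=0$ and $|P^3-\Lambda|\le\eps'$. We extend $u^3$ and $y^3$ by zero to $[T'',T]$.

\emph{Step 4: conclusion.} For $u=u^1+u^2+u^3$ we have $y^{p,u}=y^1+y^2+y^3$, so $y^{p,u}(T)=0$. Let $P=P[y^{p,u}]$. On $[T'',T]$ we have $P=P^2\in[0,\eps/2]$. On $[0,T'']$, since $(1-\chi)P^1=0$,
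\[
\big|P-\chi\,e^{t\Delta}P_0-(1-\chi)P^2\big|\le\eps'.
\]
The convex combination $\chi e^{t\Delta}P_0+(1-\chi)P^2$ is at least $\min\{c_1,c_2\}$, and its absolute value is at most $\max\{\|P_0\|_\infty,\eps/2\}$. Hence $P\in\mathcal C$. Proposition \ref{prop:fix}, with $D_0=D$ and a large ball $\mathcal W$, completes the proof. \qed

\section{Further comments and open problems}\label{sec:comments}

\subsection{Non-exceptional mortalities}
It suffices that one of $\pi_1$, $\pi_2$ be non-exceptional. We state the examples for $\pi_1$; the same ones apply to $\pi_2$ on $(s_1,s_2)$.

\begin{proposition}\label{prop:ex}
The function $\pi_1$ is not exceptional on $I=(a_1,\bar a)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\mu_1$ is constant on a nonempty open subinterval of $I$, but is not a.e. constant on $I$;
\item[(ii)] $\mu_1(a)=c_0+c_1e^{\gamma a}$ on $I$, with $c_1\gamma\ne0$;
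\item[(iii)] $\mu_1|_I$ belongs to a certain dense $G_\delta$ subset of the nonnegative cone of $L^1(I)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On the subinterval, $\pi_1=ce^{-\lambda a}$. If $\pi_1$ were exceptional, the measures in \eqref{mp} would annihilate $e^{-\lambda t}$ for small $h$. Then $\pi_1-ce^{-\lambda a}$ would be exceptional, hence zero on $I$ by Lemma \ref{lem:ucp}.

(ii) Let $h<|I|$. Identity \eqref{mp} says that $\int\exp(-\xi e^{\gamma t})e^{-c_0t}\,d\nu(t)=0$ for $\xi$ in an interval. Uniqueness for the Laplace transform gives $\nu=0$.

(iii) Fix $h=|I|/2$. Consider the rates for which the translates $\pi_1(r+\cdot)$, with $[r,r+h]\subset I$, span a dense subspace of $C([0,h])$. These rates are not exceptional. They form a $G_\delta$ set, because approximating a given rational polynomial with error less than $1/j$ is an open condition.

This set contains every polynomial of odd degree with positive leading coefficient which is nonnegative on $I$. Indeed, $\pi_1$ then extends to an analytic Schwartz function, so \eqref{mp} holds for all real $r$, and the Fourier transform gives $\nu=0$. Such polynomials are dense in the cone.
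\end{proof}

\subsection{Sharpness}

\begin{proposition}
\begin{enumerate}
\item[(i)] There is a fertility $\beta(t,z)\in\{0,1\}$ satisfying $(H_2)$ and $(H_3)$ with the following property. For all $\mu_1,\mu_2,f$, all $0<T<T^*$ and all $u\in L^2$, no solution with $y_0=1$ vanishes at time $T$.
\item[(ii)] Suppose that $\Omega\setminus\overline\omega\ne\emptyset$, and that $a_2+r<A$ and $s_2+r<S$ for some $r>0$. Let $\mu_1=0$ on $(0,a_2+r)$, $\mu_2=0$ on $(0,s_2+r)$, $\beta=0$ and $f=-p$. For every $T>0$ there is a bounded $y_0\ge0$ such that \eqref{sys} has no solution on $[0,T]$, whatever $u\in L^2$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $L=L(a_2)$ and $\ell=\min\{S,T_1\}$. Let $\mathcal O$ be the set of $z\in D$ such that $z+t\e\notin R$ for all $t\ge0$. Put $\beta=1$ if $a>\hat a$ and $z-t\e\in\mathcal O$, and $\beta=0$ otherwise. The control does not act on the cohorts issued from $\mathcal O$, so $y>0$ on them.

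For $0<t<L$, an open set of these cohorts is still in $D$ at time $t$, with age greater than $\hat a$. To see this, start from an age slightly below $A-t$. Take the starting size slightly above $s_2$ if $t<S-s_2$. Otherwise take it close to $0$, so that $a-s>a_2-s_1$. Hence $y(t)\ne0$ and $b(x,s,t)>0$ for $0<t<L$.

For $0<\sigma<\ell$, there are starting points from which a cohort stays in $D\setminus R$ for a time $\sigma$. If $\sigma<s_1$, take $a$ and $s$ close to $0$. Otherwise take $a$ close to $0$ and $s-a$ slightly above $\max\{0,s_2-a_1\}$. These points include an open subset of $D$ and an interval of $\{a=0\}$.

This settles the cases $T<L$ and $T<\ell$. If $\max\{L,\ell\}\le T<L+\ell$, consider the cohorts born at such points at the times $T-\sigma\in(0,L)$, for $\sigma\in(T-L,\ell)$. They have positive measure, and $y(T)>0$ on them.

(ii) We use the classical localized blow-up argument, as in \cite{FZ}. Take $y_0=\lambda\one_R$, and suppose that a solution exists on $[0,T]$. Integrating \eqref{mild} over $D$ gives
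\[
P_t-\Delta P=P^2\qquad\text{in }(\Omega\setminus\overline\omega)\times(0,\min\{r,T\}).
\]
Choose $\zeta\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\int\zeta^4=1$. Since $|\Delta\zeta^4|\le C\zeta^2$, the function $j(t)=\int P\zeta^4\,dx$ satisfies $j'\ge\frac12j^2-C'$ and $j(0)=\lambda|R|$, with $C'$ independent of $\lambda$ and $u$. For large $\lambda$ it blows up before $\min\{r,T\}$, a contradiction.
\end{proof}

Part (i) concerns the class of all admissible fertilities. A particular fertility may allow a shorter time.

\subsection{Size-dependent growth}
Suppose that $\partial_sy$ is replaced by $\partial_s(g(s)y)$, where $g\in C^1([0,S])$ is positive. The change of variables $\sigma(s)=\int_0^sdr/g(r)$, $\tilde y=gy$ leads back to \eqref{sys} and leaves $P$ unchanged. Both theorems therefore hold for this model. One replaces $s_1,s_2,S$ by $\sigma(s_1),\sigma(s_2),\sigma(S)$ and applies Definition \ref{def:exc} in the variable $\sigma$.

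\subsection{Open problems}
\begin{itemize}
\item \textbf{The time for exceptional mortalities.} Can $T^\sharp$ always be replaced by $T^*$ in Theorem \ref{th1}? Our argument loses time because it does not act on fertile cohorts, and because it waits for the cohorts issued from $G$ to leave $D$.
\item \textbf{Non-separable mortality.} If $f$ depends on $(a,s)$, different cohorts solve different heat equations, and the cancellation used here is no longer available.
\item \textbf{The cost of the controls.} Proposition \ref{prop:dich} is qualitative. For a given law, such as Gompertz's, it would be interesting to estimate the control in terms of $\|y_0\|_X$ and $\eps$.
\end{itemize}

\section{Conclusion}
Under $(H_1)$--$(H_3)$ and \eqref{geo}, the null controllability theorem of \cite{SB} extends, for large data, to separable density-dependent models. If the extra mortality is bounded below and the fertility is bounded, this holds for every natural mortality in any time $T>T^\sharp$. For a non-exceptional natural mortality and initial states in $X$, it holds in any time $T>T^*$ without sign or growth condition. In that case a total population which is initially bounded below by a positive constant can be kept nonnegative.

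\end{document}
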